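# Talagrand inequality and Gaussian isoperimetry for Lipschitz functions of sums of independent random vectors

Claude

*Autonomous unpublished manuscript*

We prove that Talagrand's concentration inequality, known for the norm of a sum of independent random vectors, extends to every Lipschitz function of the sum, in every Banach space. The leading term is the Gaussian one, with the weak variance and the exact constant. The remainder is governed by the mean norm of a small random sub-sum, and its order is optimal. The Gaussian isoperimetric inequality holds up to a remainder of the same kind. It is therefore asymptotically valid for every Glivenko–Cantelli class with a square-integrable envelope, even if the central limit theorem fails. Its uniform validity characterizes the Banach spaces of non-trivial type. We deduce Orlicz norm and uniform deviation bounds for β-heavy tailed variables. All these results come from a Girsanov theorem for sums.

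*MSC2020 subject classifications:* Primary 60E15; secondary 60B11, 46B09

*Keywords:* Talagrand inequality; Gaussian isoperimetry; weak variance; Orlicz norm; heavy tails; empirical process

## 1. Introduction

### 1.1. Concentration inequalities

Write $[M]=\{1,\dots,M\}$. Let $S=\sum_{m\in[M]}Y_m$ be a sum of independent centered random vectors in a Banach space $(B,\|\cdot\|)$, and let $f:B\to\mathbb R$ be 1-Lipschitz. We study the fluctuations of $f(S)$.

The benchmark is the Gaussian case. There, the isoperimetric inequality [Bor75, ST74] gives
$$\mathbb P(f(S)\le s+\sigma r)\ge\Phi\big(\Phi^{-1}(\mathbb P(f(S)\le s))+r\big),\qquad s\in\mathbb R,\ r\ge0, \tag{1.1}$$
where $\Phi$ is the standard normal distribution function and $\sigma^2=\sup_{\|t\|_{B^*}\le1}\mathbb E\langle t,S\rangle^2$ is the *weak variance*. In high dimension, $\sigma^2$ can be far smaller than both $(\mathbb E\|S\|)^2$ and the *strong variance* $\sum_m\mathbb E\|Y_m\|^2$.

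### 1.2. Talagrand inequalities for the norm

For non-Gaussian sums, the case $f=\|\cdot\|$ is covered by two inequalities of Talagrand. Let $\|W\|_\Psi=\inf\{c>0:\mathbb E\Psi(\|W\|/c)\le1\}$ be an Orlicz norm, and set $Y^*=\max_m\|Y_m\|$. The first inequality is
$$\|S\|_\Psi\le K_\Psi\big(\mathbb E\|S\|+\|Y^*\|_\Psi\big). \tag{1.2}$$
It was obtained in [Tal89] for exponential Orlicz functions. Chamakh, Gobet and Liu [CGL, Theorem 2.1] proved it for the convex functions
$$\Psi_\beta(x)=\exp\big((\ln(1+x))^\beta\big)-1,\qquad\beta>1,$$
which describe log-normal and other *β-heavy* tails. Adamczak and Kutek [AK23] then characterized the admissible $\Psi$.

The second inequality [Tal96, Bou02, KR05] concerns summands bounded by $U$. For all $\theta\in(0,1]$ and $x>0$, with probability at least $1-e^{-x}$,
$$\|S\|-\mathbb E\|S\|\le\mathbb E\|\theta S\|+\sigma\sqrt{2x}+KUx/\theta. \tag{1.3}$$
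Versions for unbounded summands are given in [Ada08, EL08, CGL, AK23].

### 1.3. Beyond the norm

The proofs of (1.3) use the fact that a norm is a supremum of linear forms. For a general Lipschitz function, (1.3) is false (Section 2.2.2). The martingale method still applies, but it yields the strong variance [Yur74, Pin12].

Sharper bounds are known under additional structure. Examples are weak interactions between the variables [Mau19], Euclidean summands satisfying a Poincaré inequality [Cou18], and particular functions of infinitely divisible vectors [HMR08]. We know of no earlier counterpart of (1.1) or (1.3) for arbitrary Lipschitz functions, norms and distributions.

### 1.4. Our contribution

We show that (1.3) holds for all Lipschitz functions, up to a factor 4 in the first term, once *multiplication* by $\theta$ is replaced by *thinning* at rate $\theta$. That is, each summand is kept with probability $\theta$. We also prove (1.1) up to a similar remainder. When $\sigma$ is of order $U\sqrt M$, the relevant sub-sum has only about $\sqrt M$ terms.

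The main step is an analogue of the Girsanov theorem: after a change of measure, the sum minus its predictable drift has almost the original law. This requires a bound on a $B$-valued martingale, which normally calls for smoothness of the norm. We avoid any such assumption by dominating the martingale by the thinned sum.

Several ingredients come from earlier work. The sequential coupling is Marton's [Mar96]. Lemma 3.1 is a variant of the contraction principle for predictable multipliers [KW92, Chapter 5]. It is also close in spirit to the coupling of smoothed adversaries with independent samples in [HRS21]. Deriving Gaussian inequalities from drifts and martingales follows [Leh13] for the Laplace transform and [BL96, BM00] for isoperimetry.

### 1.5. Outline

Section 2 introduces thinned sums, gives two examples and states the results. Section 3 contains the proofs. The letter $K$ denotes a constant that depends only on its subscripts and may change from line to line.

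## 2. Motivating examples and main results

### 2.1. Thinned sums and their properties

We work in either of two settings.

- The space $B$ is separable, and $T$ is the unit ball of $B^*$.
- The space is $B=\ell_\infty(\mathcal F)$ with $\mathcal F$ countable. It carries the product σ-field, means are taken coordinatewise, and $T$ consists of the coordinate maps and their negatives.

Lipschitz functions are assumed measurable, which is automatic in the first setting. The $Y_m$ are independent and centered, with laws $P_m$ and $\mathbb E\|Y_m\|<\infty$. We set $\sigma^2=\sup_{t\in T}\mathbb E\langle t,S\rangle^2$.

Let $(\delta_m)$ be i.i.d. Bernoulli variables of mean $\theta$, independent of $(Y_m)$, and define
$$\mathcal R(\theta):=\mathbb E\Big\|\sum_{m\in[M]}\delta_mY_m\Big\|.$$
We record four standard facts.

(i) By the conditional Jensen inequality, $\mathcal R(\theta)$ is non-decreasing and $\mathcal R(\theta)/\theta$ is non-increasing. In particular, $\mathbb E\|\theta S\|\le\mathcal R(\theta)\le\mathbb E\|S\|$.

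(ii) If $B$ has Rademacher type $q\in(1,2]$ with constant $T_q$, symmetrization gives
$$\mathcal R(\theta)\le2T_q\Big(\theta\sum_m\mathbb E\|Y_m\|^q\Big)^{1/q}.$$

(iii) Let $Y_m=(h(X_m)-\mathbb Eh(X_m))_{h\in\mathcal F}$, where the class $\mathcal F$ has envelope $F$ and its subgraphs have VC dimension $\mathrm V\ge1$. Symmetrization and the Dudley integral [vdVW96, Corollary 2.2.8 and Theorem 2.6.7] give
$$\mathcal R(\theta)\le K\Big(\mathrm V\theta\sum_m\mathbb EF^2(X_m)\Big)^{1/2}.$$

(iv) Let the $Y_m$ be i.i.d. with $\mathbb E\|Y_1+\dots+Y_k\|=o(k)$. Conditioning on $\sum_m\delta_m$ shows that $\mathcal R(L/\sqrt M)=o(\sqrt M)$ for every fixed $L$.

### 2.2. Motivating examples

#### 2.2.1. Min-max values

Consider $\inf_a\sup_b\frac1M\sum_m h_{a,b}(X_m)$. Such statistics arise as optimal values in adversarial learning and in minimum distance estimation. They are 1-Lipschitz functions of the empirical measure, for the supremum norm over $\mathcal F=\{h_{a,b}\}$. In general they are neither convex nor concave.

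#### 2.2.2. A Lipschitz function that violates (1.3)

Fix $k\in[M]$ and a large integer $N$. Let $X_1,\dots,X_M$ be i.i.d., equal to $0$ with probability $1/2$ and otherwise uniform on $[N]$. Let $\mathcal F$ consist of the indicators of the subsets of $[N]$ with at most $k$ elements, so that $\mathrm V=k$. Define $Y_m$ as in (iii).

Then $\|Y_m\|\le1$ and $\sigma^2\le Mk/N$. For $N\ge M$, we have $\|S\|\le k$ unless a non-zero value is repeated. Hence
$$\mathbb E\|S\|\le k+M^3/N.$$

Let $C=\#\{m:X_m\ne0\}$, which is a function of $S$. The occupation numbers on $[N]$ of two samples differ by an integer vector whose entries add up to $C-C'$. Therefore $\|S-S'\|\ge\min(k,|C-C'|)$, and
$$f(S):=\tfrac12\max\big(-k,\min(k,C-M/2)\big) \tag{2.1}$$
is 1-Lipschitz on the support of $S$. It extends to a 1-Lipschitz function on $B$.

Take $M=k^2$ and let $N\to\infty$. Then $f(S)$ fluctuates at scale $k$, whereas (1.3) would give the scale $\sqrt k$.

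### 2.3. Change of measure, concentration and isoperimetry

Let $(Z_m)_{m\in[M]}$ be integrable $B$-valued variables. Assume that, given $Z_1,\dots,Z_{m-1}$, the variable $Z_m$ has a density $\rho_m$ with respect to $P_m$. The density is random, since it depends on the past. The *drift* is
$$b_m:=\mathbb E[Z_m\mid Z_1,\dots,Z_{m-1}]=\int y\,(\rho_m(y)-1)\,P_m(dy).$$

**Theorem 2.1 (A Girsanov theorem for sums).** *For every $\theta\in(0,1/2]$, the sequences $(Z_m)$ and $(Y_m)$ can be coupled so that*
$$\mathbb E\Big\|\sum_m(Z_m-b_m)-S\Big\|\le4\mathcal R(\theta)+2\sum_m\mathbb E\int\|y\|\,\big(|\rho_m(y)-1|-2\theta\big)_+P_m(dy). \tag{2.2}$$

The last term vanishes if $|\rho_m-1|\le2\theta$ for all $m$. The first consequence compares the Laplace transform of any Lipschitz function with that of the worst linear one.

**Theorem 2.2 (Talagrand inequality for Lipschitz functions).** *Assume that $\|Y_m\|\le U$ for all $m$. Let $f$ be 1-Lipschitz and $\theta\in(0,1/2]$. For $0\le\lambda\le\theta/(2U)$,*
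$$\ln\mathbb Ee^{\lambda(f(S)-\mathbb Ef(S))}\le\sup_{t\in T}\ln\mathbb Ee^{\lambda\langle t,S\rangle}+4\lambda\mathcal R(\theta). \tag{2.3}$$
*Consequently, for every $x>0$, with probability at least $1-e^{-x}$,*
$$f(S)-\mathbb Ef(S)\le4\mathcal R(\theta)+\max\Big(\sigma\sqrt{2x}+\frac{Ux}3,\ \frac{4Ux}\theta\Big). \tag{2.4}$$

Lower deviations follow by considering $-f$. If $\theta=U\sqrt{8x}/\sigma$ is at most $1/2$, this choice turns (2.4) into the scalar Bernstein bound, with its usual constants, plus $4\mathcal R(\theta)$.

The isoperimetric statement needs only second moments. For $\theta\in(0,1/2]$ and $v>0$, set
$$\mathcal T(v):=\Big(\sum_m\mathbb E(\|Y_m\|-v)_+^2\Big)^{1/2},\qquad\mathsf D:=\mathcal R(\theta)+\frac v\theta+\mathcal T(v).$$

**Theorem 2.3 (Gaussian isoperimetry for sums).** *Assume that $\mathbb E\|Y_m\|^2<\infty$ for all $m$, and let $\varepsilon\in(0,1)$. For every 1-Lipschitz $f$, every $s\in\mathbb R$ and every $r\in[0,1/\varepsilon]$,*
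$$\mathbb P\big(f(S)\le s+\sigma r+K_\varepsilon\mathsf D\big)\ge\Phi\big(\Phi^{-1}(\mathbb P(f(S)\le s))+r\big)-\varepsilon. \tag{2.5}$$

The constant $K_\varepsilon$ does not depend on $B$, $M$, $\theta$, $v$ or the distributions. In the separable setting, $f=\operatorname{dist}(\cdot,A)$ gives the usual formulation in terms of enlargements of sets.

Call $S$ *ε-isoperimetric* if (2.5) holds for all such $f,s,r$ with $\varepsilon\sqrt M$ in place of $K_\varepsilon\mathsf D$.

**Corollary 2.4 (Isoperimetry without a central limit theorem).**

1. *Let $(Y_m)_{m\ge1}$ be i.i.d. with $\mathbb E\|Y_1\|^2<\infty$ and $\mathbb E\|Y_1+\dots+Y_k\|=o(k)$. For every $\varepsilon$, the sum $S$ is ε-isoperimetric for all large $M$.*
2. *Let $B$ be separable and $\beta>1$. The following are equivalent.*
   - *(a) $B$ has type $q$ for some $q>1$.*
   - *(b) For every $\varepsilon$ there is $M_0$ such that every sum of $M\ge M_0$ independent centered vectors with $\|Y_m\|_{\Psi_\beta}\le1$ is ε-isoperimetric.*

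Item 1 covers every countable Glivenko–Cantelli class with a square-integrable envelope. In both items, $\mathbb E\|S\|/\sqrt M$ may tend to infinity, so there need not be any Gaussian limit.

For small $\sigma$, the bound (2.4) is of order $\inf_\theta\{\mathcal R(\theta)+Ux/\theta\}$. This order cannot be improved, whatever the growth of $\mathcal R$.

**Proposition 2.5 (Optimality).** *Let $R:(0,1]\to(0,\infty)$ be non-decreasing, with $R(\theta)/\theta$ non-increasing. Let $x\ge1$, and assume that*
$$D:=\inf_{0<\theta\le1/2}\{R(\theta)+x/\theta\}\ge4x.$$
*There exist i.i.d. centered vectors with $\|Y_m\|\le1$, $\mathcal R\le R$ and arbitrarily small $\sigma$, together with a 1-Lipschitz $f$, such that*
$$\mathbb P\big(f(S)-\mathbb Ef(S)\ge D/50\big)\ge e^{-3x}.$$

### 2.4. Inequalities for β-heavy tailed random variables

**Theorem 2.6 (Orlicz norm and deviation bounds).** *Let $\beta>1$ and $\mu:=\max_m\|Y_m\|_{\Psi_\beta}<\infty$. For every 1-Lipschitz $f$ and every $\theta\in(0,1/2]$,*
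$$\|f(S)-\mathbb Ef(S)\|_{\Psi_\beta}\le K_\beta\Big(\sigma+\mathcal R(\theta)+\frac{\mathbb EY^*}\theta+\|Y^*\|_{\Psi_\beta}\Big). \tag{2.6}$$
*Moreover, let $x>0$ and $u\ge\mu\Psi_\beta^{-1}(Me^x)$. With probability at least $1-2e^{-x}$,*
$$f(S)-\mathbb Ef(S)\le4\mathcal R(\theta)+\max\Big(\sigma\sqrt{2x},\frac{8ux}\theta\Big)+u(x+7). \tag{2.7}$$

Inequality (2.6) is the counterpart of (1.2) for fluctuations, with a sub-sum in place of the whole sum. For fixed $x$, we have $\Psi_\beta^{-1}(Me^x)=M^{o(1)}$.

In the setting of [CGL, Theorem 2.4], we obtain a bound for all Lipschitz functionals of the empirical measure.

**Corollary 2.7 (A uniform inequality).** *In the setting of (iii), let $\mathbb P_M=(\frac1M\sum_mh(X_m))_{h\in\mathcal F}$, and let $\Gamma:\ell_\infty(\mathcal F)\to\mathbb R$ be 1-Lipschitz. For $x\ge1$, set*
$$\sigma_{\mathcal F}^2=\sup_{h\in\mathcal F}\frac1M\sum_m\operatorname{Var}h(X_m),\qquad\mu_2^2=\frac1M\sum_m\mathbb EF^2(X_m),$$
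*and $u=2\Psi_\beta^{-1}(Me^x)\max_m\|F(X_m)\|_{\Psi_\beta}$, assumed finite. With probability at least $1-2e^{-x}$,*
$$\Gamma(\mathbb P_M)-\mathbb E\Gamma(\mathbb P_M)\le\sigma_{\mathcal F}\sqrt{\frac{2x}M}+K\Big(\frac{\mathrm V\mu_2^2\,ux}{M^2}\Big)^{1/3}+K\frac{ux}M.$$

This applies to the min-max values of Section 2.2.1. For fixed $x$ and envelopes bounded in Orlicz norm, the last two terms are $o(M^{-1/2})$ when $\mathrm V\le M^\gamma$ with $\gamma<1/2$. Section 2.2.2 shows that the exponent $1/2$ is sharp.

## 3. Proofs

### 3.1. Proof of Theorem 2.1

#### 3.1.1. Preliminary result

**Lemma 3.1.** *Let $(\xi_m)$ be independent and centered, with laws $\pi_m$. Let $(\zeta_m)$ be adapted to a filtration $(\mathcal G_m)$. Assume that the conditional law $\kappa_m$ of $\zeta_m$ given $\mathcal G_{m-1}$ satisfies $\kappa_m\le2\pi_m$ almost surely. Then*
$$\mathbb E\Big\|\sum_m\big(\zeta_m-\mathbb E[\zeta_m\mid\mathcal G_{m-1}]\big)\Big\|\le2\,\mathbb E\Big\|\sum_m\xi_m\Big\|.$$

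**Proof.** The measure $\kappa_m':=2\pi_m-\kappa_m$ is a probability measure with mean $-\mathbb E[\zeta_m\mid\mathcal G_{m-1}]$. Conditionally on $\mathcal G_M$, and independently for each $m$, toss a fair coin. On heads, set $\tilde\xi_m=\zeta_m$. On tails, draw $\tilde\xi_m$ from $\kappa_m'$.

For bounded measurable functions $\phi_m$,
$$\mathbb E\prod_m\phi_m(\tilde\xi_m)=\mathbb E\prod_m\frac12\Big(\phi_m(\zeta_m)+\int\phi_m\,d\kappa_m'\Big)=\prod_m\int\phi_m\,d\pi_m.$$
The last equality holds because the $m$-th factor is $\mathcal G_m$-measurable and its conditional mean given $\mathcal G_{m-1}$ is the constant $\int\phi_m\,d\pi_m$. Thus $(\tilde\xi_m)$ has the same law as $(\xi_m)$.

On the other hand,
$$\mathbb E\Big[\sum_m\tilde\xi_m\,\Big|\,\mathcal G_M\Big]=\frac12\sum_m\big(\zeta_m-\mathbb E[\zeta_m\mid\mathcal G_{m-1}]\big).$$
The Jensen inequality concludes the proof. □

#### 3.1.2. Completion of the proof

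▷ **Coupling.** We construct the variables recursively. Let $\mathcal G_{m-1}$ be generated by everything drawn before step $m$.

Given $\mathcal G_{m-1}$, with probability $\int(\rho_m\wedge1)\,dP_m$, draw a common value $Z_m=Y_m$ from the normalization of $(\rho_m\wedge1)P_m$. On the complementary event, denoted by $E_m$, draw $Z_m$ and $Y_m$ from the normalizations of $(\rho_m-1)_+P_m$ and $(1-\rho_m)_+P_m$, respectively. Also draw an independent uniform variable $\omega_m$ on $[0,1]$.

The conditional laws of $Z_m$ and $Y_m$ are $\rho_mP_m$ and $P_m$. Hence both sequences have the required distributions.

▷ **Decomposition.** Define
$$\zeta_m^+=Z_m\mathbf 1_{E_m}\mathbf 1_{\{\omega_m|\rho_m(Z_m)-1|\le2\theta\}},\qquad\zeta_m^-=Y_m\mathbf 1_{E_m}\mathbf 1_{\{\omega_m|\rho_m(Y_m)-1|\le2\theta\}},$$
and $e_m=Z_m-Y_m-\zeta_m^++\zeta_m^-$.

On $B\setminus\{0\}$, the conditional law of $\zeta_m^\pm$ is $\min((\rho_m-1)_\pm,2\theta)P_m\le2\theta P_m$. Its mass at $0$ is at most $1\le2(1-\theta)$. It is therefore bounded by twice the law of $\delta_mY_m$. The discarded part satisfies
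$$\mathbb E[\|e_m\|\mid\mathcal G_{m-1}]\le\int\|y\|\,(|\rho_m(y)-1|-2\theta)_+\,P_m(dy).$$

▷ **Conclusion.** Let a hat denote subtraction of the conditional mean given $\mathcal G_{m-1}$. Since $\mathbb E[Z_m-Y_m\mid\mathcal G_{m-1}]=b_m$,
$$\sum_m(Z_m-b_m)-S=\sum_m\hat\zeta_m^+-\sum_m\hat\zeta_m^-+\sum_m\hat e_m.$$
By Lemma 3.1, each of the first two sums has mean norm at most $2\mathcal R(\theta)$. The third has mean norm at most $2\sum_m\mathbb E\|e_m\|$. This proves (2.2). □

### 3.2. Proof of Theorem 2.2

▷ **Laplace transform.** Let $(Z_m)$ have a density proportional to $e^{\lambda f(y_1+\dots+y_M)}$ with respect to $\bigotimes_mP_m$. Then $\rho_m(y)$ is proportional to
$$\int e^{\lambda f(Z_1+\dots+Z_{m-1}+y+y_{m+1}+\dots+y_M)}\prod_{l>m}P_l(dy_l).$$
On the ball of radius $U$, any two values of this function have ratio at most $e^{2\lambda U}\le e^\theta$. Hence $|\rho_m-1|\le e^\theta-1\le2\theta$. Theorem 2.1 gives
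$$\mathbb Ef\Big(\sum_mZ_m\Big)\le\mathbb Ef(S)+\mathbb E\Big\|\sum_mb_m\Big\|+4\mathcal R(\theta). \tag{3.1}$$

Set $H_m=\int\rho_m\ln\rho_m\,dP_m$. Computing the relative entropy of $(Z_m)$ directly and by the chain rule yields
$$\sum_m\mathbb EH_m=\lambda\mathbb Ef\Big(\sum_mZ_m\Big)-\ln\mathbb Ee^{\lambda f(S)}. \tag{3.2}$$

The variational formula for entropy gives $\lambda\langle t,b_m\rangle\le H_m+\ln\mathbb Ee^{\lambda\langle t,Y_m\rangle}$ for all $t\in T$. Summing over $m$ and then taking the supremum over $t$, we get
$$\lambda\Big\|\sum_mb_m\Big\|\le\sum_mH_m+\sup_{t\in T}\ln\mathbb Ee^{\lambda\langle t,S\rangle}. \tag{3.3}$$
When (3.1), (3.2) and (3.3) are combined, the entropies cancel and (2.3) follows.

▷ **Deviation bound.** By Bernstein's estimate, the supremum in (2.3) is at most $\lambda^2\sigma^2/(2-2\lambda U/3)$. Put $z=1/\lambda$. For every $z\ge z_1:=2U/\theta$, the Markov inequality shows that, with probability at least $1-e^{-x}$,
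$$f(S)-\mathbb Ef(S)-4\mathcal R(\theta)\le xz+\frac{\sigma^2}{2(z-U/3)}.$$
Let $z_0=U/3+\sigma/\sqrt{2x}$. If $z_0\ge z_1$, the choice $z=z_0$ gives $\sigma\sqrt{2x}+Ux/3$. Otherwise $\sigma^2\le2x(z_1-U/3)^2$, and the choice $z=z_1$ gives at most $2xz_1=4Ux/\theta$. □

### 3.3. Proof of Theorem 2.3

#### 3.3.1. Preliminary results

For a level $u>0$, define
$$\bar Y_m=Y_m\mathbf 1_{\|Y_m\|\le u}-\mathbb E[Y_m\mathbf 1_{\|Y_m\|\le u}],\qquad J=\sum_m\|Y_m\|\mathbf 1_{\|Y_m\|>u},\qquad j=\mathbb EJ.$$
Bars will denote quantities associated with $(\bar Y_m)$.

**Lemma 3.2.** *We have $\|\bar Y_m\|\le2u$, $\bar\sigma\le\sigma$ and $\|S-\bar S\|\le J+j$. For $\theta\le1/2$ and $v>0$,*
$$\bar{\mathcal R}(\theta)\le\mathcal R(\theta)+j,\qquad\bar{\mathcal T}(v)\le\mathcal T(v)+j.$$

**Proof.** The first two bounds are immediate. Let $j_m=\mathbb E[\|Y_m\|\mathbf 1_{\|Y_m\|>u}]$. Since $Y_m$ is centered,
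$$\|Y_m-\bar Y_m\|\le\|Y_m\|\mathbf 1_{\|Y_m\|>u}+j_m.$$
This gives the third bound, as well as $\bar{\mathcal R}(\theta)\le\mathcal R(\theta)+2\theta j$. The last bound follows from $\|\bar Y_m\|\le\|Y_m\|+j_m$ and the Minkowski inequality. □

For $p\in[0,1]$ and $a\ge0$, set $G(p,a)=\Phi(\Phi^{-1}(p)+a)$ and $I(p)=\Phi'(\Phi^{-1}(p))$. For $0<p<1$, we have $\partial_pG=\exp(-a\Phi^{-1}(p)-a^2/2)$, and so
$$\partial_aG=I\,\partial_pG,\qquad\partial_p^2G=-\frac aI\,\partial_pG. \tag{3.4}$$
Thus $G$ is non-decreasing in both variables and concave in $p$, with $G(0,a)=0$. It follows that, for $\eta\in[0,1]$,
$$p\le p'+\eta\quad\Longrightarrow\quad G(p,a)\le G(p',a)+G(\eta,a). \tag{3.5}$$

#### 3.3.2. Bounded summands

Assume that $\|Y_m\|\le U$. We first prove (2.5) with $\mathsf D+U$ in place of $\mathsf D$. The plan is to construct a change of measure whose drift has norm at most $\sigma r$, and which raises the probability of $\{f\le s\}$ as a Gaussian shift would.

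▷ **Smoothing.** Choose $\eta\in(0,1/4)$ such that $G(\eta,1/\varepsilon)\le\varepsilon/4$. Let $\kappa\le\varepsilon I(\eta)/2$ be a positive number, to be fixed below in terms of $\varepsilon$ only. Put $\tau=2U/\kappa$ and
$$g(z)=\eta+(1-2\eta)\big(1-(f(z)-s)_+/\tau\big)_+.$$
The function $g$ is $(1/\tau)$-Lipschitz and takes values in $[\eta,1-\eta]$. Let $g_m(z)=\mathbb Eg(z+\sum_{l>m}Y_l)$.

▷ **Change of measure.** Start from $p_0=\mathbb Eg(S)$ and $a_0=r$. Given $Z_1,\dots,Z_{m-1}$, define
$$d_m(y)=g_m\Big(\sum_{l<m}Z_l+y\Big)-p_{m-1},\qquad w_m=\int d_m^2\,dP_m,$$
$$\rho_m=1+\frac{a_{m-1}d_m}{I(p_{m-1})},\qquad a_m=a_{m-1}\sqrt{1-\frac{w_m}{I(p_{m-1})^2}}.$$
Draw $Z_m$ from $\rho_mP_m$, and set $p_m=g_m(\sum_{l\le m}Z_l)$.

The function $d_m$ is $P_m$-centered and satisfies $|d_m|\le\kappa$ almost everywhere. Since $I(p_{m-1})\ge I(\eta)$, we have $|\rho_m-1|\le1/2$ and $w_m\le I(p_{m-1})^2/4$. So the construction is well defined. Moreover, almost surely,
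$$\sum_m\int(\rho_m-1)^2\,dP_m=\sum_m(a_{m-1}^2-a_m^2)\le r^2. \tag{3.6}$$

▷ **An approximate martingale.** The function $G$ is smooth on $[\eta,1-\eta]\times[0,1/\varepsilon]$. Write $(p,a)=(p_{m-1},a_{m-1})$ and $I=I(p)$, and evaluate $G$ and its derivatives at $(p,a)$. Taylor's formula gives
$$G(p+d_m,a_m)=G+d_m\partial_pG+\frac{d_m^2}2\partial_p^2G-\frac{aw_m}{2I^2}\partial_aG+O_\varepsilon\big(|d_m|^3+|d_m|w_m+w_m^2\big).$$
Multiplying by $\rho_m$ and integrating, we obtain
$$\mathbb E[G(p_m,a_m)\mid Z_1,\dots,Z_{m-1}]=G+w_m\Big(\frac aI\partial_pG+\frac12\partial_p^2G-\frac a{2I^2}\partial_aG\Big)+O_\varepsilon(\kappa w_m).$$
The expression in parentheses vanishes by (3.4).

To sum the errors, note that
$$\mathbb E[p_m^2\mid Z_1,\dots,Z_{m-1}]-p^2=\frac{2paw_m}I+\int\rho_md_m^2\,dP_m\ge\frac{w_m}2.$$
Hence $\sum_m\mathbb Ew_m\le2$. We can therefore fix $\kappa$, depending only on $\varepsilon$, so that
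$$G(p_0,r)\le\mathbb EG(p_M,a_M)+\varepsilon/4.$$

We have $p_0\ge\mathbb P(f(S)\le s)-\eta$. On the event $\{f(\sum_mZ_m)\ge s+\tau\}$, we have $p_M=\eta$, so $G(p_M,a_M)\le\varepsilon/4$. Together with (3.5), this gives
$$G\big(\mathbb P(f(S)\le s),r\big)\le\mathbb P\Big(f\Big(\sum_mZ_m\Big)<s+\tau\Big)+\frac{3\varepsilon}4. \tag{3.7}$$

▷ **Return to the original law.** By (3.6) and the Cauchy–Schwarz inequality, $\|\sum_mb_m\|\le\sigma r$ almost surely. For every real $z$,
$$\|y\|\,(|z|-2\theta)_+\le\frac{vz^2}{8\theta}+(\|y\|-v)_+|z|.$$
Using (3.6) and Cauchy–Schwarz again, the right-hand side of (2.2) is at most
$$4\mathcal R(\theta)+\frac{vr^2}{4\theta}+2r\mathcal T(v)\le\frac{4\mathsf D}{\varepsilon^2}.$$
By the Markov inequality, outside an event of probability at most $\varepsilon/4$,
$$f(S)\le f\Big(\sum_mZ_m\Big)+\sigma r+16\mathsf D/\varepsilon^3.$$
Since $\tau=2U/\kappa$, the claim follows from (3.7).

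#### 3.3.3. Completion of the proof

If $\mathcal T(v)=0$, apply the bounded case with $U=v$. Otherwise, truncate at $u=2v+\mathcal T(v)\le\mathsf D$. When $\|y\|>u$, we have
$$\|y\|\le2(\|y\|-v)\le2(\|y\|-v)^2/\mathcal T(v).$$
Thus $j\le2\mathcal T(v)$. Lemma 3.2 gives $\|\bar Y_m\|\le2\mathsf D$, $\bar{\mathsf D}\le5\mathsf D$ and $\mathbb E\|S-\bar S\|\le4\mathsf D$.

Choose $\varepsilon'\in(0,\varepsilon/3]$ with $G(\varepsilon',1/\varepsilon)\le\varepsilon/3$. The event $\{\|S-\bar S\|>4\mathsf D/\varepsilon'\}$ has probability at most $\varepsilon'$. For $s'=s+4\mathsf D/\varepsilon'$, it follows that
$$\mathbb P(f(\bar S)\le s')\ge\mathbb P(f(S)\le s)-\varepsilon'.$$

Apply the bounded case to $\bar S$, with $s'$ and $\varepsilon'$. Then use (3.5), and pass back from $\bar S$ to $S$ outside the same exceptional event. The total loss in probability is at most $\varepsilon'+\varepsilon/3+\varepsilon'\le\varepsilon$, and the total additional shift is at most $K_\varepsilon\mathsf D$. □

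### 3.4. Proof of Corollary 2.4

▷ **Item 1, and (a) implies (b).** In both cases the variables $\|Y_m\|^2$ form a uniformly integrable family. Given $\eta>0$, choose $v$, independent of $M$, such that $\mathcal T(v)\le\eta\sqrt M$. Set $\theta=v/(\eta\sqrt M)$, which is at most $1/2$ for large $M$.

By (iv) or (ii), respectively, $\mathcal R(\theta)=o(\sqrt M)$. In the second case this is uniform over the distributions. Hence $\mathsf D\le3\eta\sqrt M$ for large $M$. Apply Theorem 2.3 with $\eta=\varepsilon/(3K_\varepsilon)$.

▷ **(b) implies (a).** Suppose that $B$ has no type greater than 1. By Pisier's theorem [Pis73], it contains almost isometric copies of $\ell_1^d$ for every $d$. For $1<q\le2$, each $\ell_q^N$ embeds almost isometrically in some $\ell_1^d$ [LT91, Chapter 9].

Given $M$, choose $q\in(1,2]$ with $M^{1-1/q}\le2$. For every $N$ there is then a linear map $L:\ell_q^N\to B$ with $\|z\|_q\le\|Lz\|\le2\|z\|_q$.

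Take $X_m$ and $C$ as in Section 2.2.2. Let $(\mathbf e_i)_{i\in[N]}$ be the canonical basis and $\mathbf e_0=0$. Define
$$Y_m=cL(\mathbf e_{X_m}-\mathbb E\mathbf e_{X_m}),\qquad c=\Psi_\beta^{-1}(1)/4.$$
Then $\|Y_m\|_{\Psi_\beta}\le1$. The Hölder inequality gives $\sigma^2\le4c^2MN^{-2(1-1/q)}$, so $\sigma\le1$ for large $N$.

An integer vector satisfies $\|z\|_q^q\ge\|z\|_1$. Two values of the sum therefore obey
$$\|S-S'\|\ge c|C-C'|^{1/q}\ge c|C-C'|/2.$$
Thus $f(S)=c(C-M/2)/2$ extends to a 1-Lipschitz function. Property (b), with $s=0$ and $r=1$, would give
$$\mathbb P\big(C-M/2\le2(1+\varepsilon\sqrt M)/c\big)\ge\Phi(1)-\varepsilon.$$
As $M\to\infty$, the left-hand side tends to $\Phi(4\varepsilon/c)$. This is a contradiction for small $\varepsilon$. □

### 3.5. Proof of Proposition 2.5

The number $\theta_0=2x/D$ is at most $1/2$, so $R(\theta_0)\ge D-x/\theta_0=D/2$. The two monotonicity assumptions imply
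$$R(\theta)\ge\min\big(D/2,\ \theta D^2/(4x)\big).$$

Use the example of Section 2.2.2 with $k=\lfloor D/4\rfloor$ and $M=\lfloor D^2/(4x)\rfloor$. For large $N$, the weak variance is as small as we wish, and
$$\mathcal R(\theta)\le\min(k+1,\theta M)\le R(\theta).$$
The function (2.1) has mean zero by symmetry.

The variable $2C-M$ is a sum of $M$ independent signs. Split them into $n=\lfloor x\rfloor$ blocks, each of size at least $\lfloor M/n\rfloor\ge1$. By symmetry and the Paley–Zygmund inequality, a block of size $l$ has sum at least $\sqrt l/2$ with probability at least $3/32$. Hence, with probability at least $(3/32)^n\ge e^{-3x}$,
$$2C-M\ge\frac12\sqrt{\frac{nM}2}\ge\frac D{12}.$$
Here we used $n\ge x/2$ and $M\ge D^2/(8x)$. Since $k\ge D/8$, we have $f(S)\ge D/48$ on this event. □

### 3.6. Proofs of Theorem 2.6 and Corollary 2.7

For a truncation level $u$, put $W=f(\bar S)-\mathbb Ef(\bar S)$. Lemma 3.2 gives
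$$|f(S)-\mathbb Ef(S)-W|\le J+3j. \tag{3.8}$$
By Theorem 2.2, for either sign,
$$\mathbb P\Big(\pm W>4\mathcal R(\theta)+4j+\max\Big(\sigma\sqrt{2x},\frac{8ux}\theta\Big)+ux\Big)\le e^{-x}. \tag{3.9}$$

▷ **Deviation bound.** Let $u\ge\mu\Psi_\beta^{-1}(Me^x)$. The Markov inequality gives $\mathbb P(J>0)\le M/\Psi_\beta(u/\mu)\le e^{-x}$. Since $\Psi_\beta(z)/z$ is non-decreasing, we also have $j\le Mu/\Psi_\beta(u/\mu)\le u$. Now (3.8) and (3.9) yield (2.7).

▷ **Orlicz norm bound.** We may assume that $\mathbb EY^*>0$. Take $u=2\mathbb EY^*$. For $z\ge u$, we have $\mathbb P(Y^*>z)\le1/2$. Decomposing according to the first index at which $z$ is exceeded gives
$$\sum_m\mathbb P(\|Y_m\|>z)\le2\mathbb P(Y^*>z).$$
Integration yields $j\le2\mathbb EY^*=u$.

Apply (1.2), with $\Psi=\Psi_\beta$, to the centered real summands of $J-j$. This gives $\|J+3j\|_{\Psi_\beta}\le K_\beta\|Y^*\|_{\Psi_\beta}$.

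Next, (3.9) implies that $\mathbb P(|W|>A(1+x))\le2e^{-x}$ for all $x>0$, where $A=K(\sigma+\mathcal R(\theta)+u/\theta)$. Since $\Psi_\beta$ grows more slowly than an exponential, $\|W\|_{\Psi_\beta}\le K_\beta A$. Together with (3.8), this proves (2.6).

▷ **Uniform bound.** In Corollary 2.7, we have $\|Y_m\|_{\Psi_\beta}\le2\|F(X_m)\|_{\Psi_\beta}$. Apply (2.7) to $f(z)=M\,\Gamma(\mathbb E\mathbb P_M+z/M)$, and bound $\mathcal R(\theta)$ by (iii). With probability at least $1-2e^{-x}$,
$$M\big(\Gamma(\mathbb P_M)-\mathbb E\Gamma(\mathbb P_M)\big)\le\sigma_{\mathcal F}\sqrt{2Mx}+K\mu_2\sqrt{\mathrm V\theta M}+Kux/\theta.$$
It remains to choose $\theta=\min\big(1/2,\ (u^2x^2/(\mathrm VM\mu_2^2))^{1/3}\big)$. □

## 4. Conclusion

In any Banach space, a change of measure acts on a sum of independent vectors as a shift by its predictable drift, up to an error controlled by a thinned sum (Theorem 2.1). This gives Talagrand's inequality for all Lipschitz functions (Theorem 2.2), Gaussian isoperimetry without a Gaussian limit (Theorem 2.3 and Corollary 2.4), and bounds for β-heavy tails (Theorem 2.6 and Corollary 2.7).

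The remainder is optimal among bounds expressed through $\sigma$, $U$ and $\mathcal R$ (Proposition 2.5), although particular spaces or functions may allow a smaller one. We have not determined the best dependence of $K_\varepsilon$ on $\varepsilon$ in Theorem 2.3.
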